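\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{{\rm Var}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\elw}{\hat\theta_{\rm ELW}}
\newcommand{\melw}{\hat\theta_{\rm MELW}}
\newcommand{\sipw}{\hat\theta_{\rm SIPW}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\begin{document}
\title{Empirical likelihood weighting under arbitrary overlap:\\ limit laws and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The empirical likelihood weighting (ELW) estimator of Liu and Fan was shown to be asymptotically normal, and at least as efficient as inverse probability weighting (IPW), under assumptions that include a finite mean for the inverse propensity score. This excludes the heavy tails for which the method is most useful. We remove the assumption. Under a condition that allows every polynomial tail, ELW converges at least as fast as IPW with the best location shift, for every integrable outcome. It is root-$N$ normal exactly when some shifted IPW estimator has finite variance. For regularly varying tails with infinite variance, we derive the limit law of ELW. This law has finite variance, and for tail indices below two the mean square error of ELW is polynomially smaller than that of stabilized IPW. Without our condition, ELW can diverge although IPW has finite variance. We therefore determine, for every distribution of the propensity score, the best rate that any estimator can attain over the outcomes with finite shifted IPW variance. A modification of ELW with non-negative weights and no tuning parameter attains it.
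\end{abstract}

\section{Introduction}

Weighting a response by the reciprocal of its chance of being observed goes back at least to \citet{HT}. Inverse probability weighting (IPW) is now routine in surveys, missing data analysis, causal inference and off-policy evaluation. Its basic form addresses the following problem.

\begin{problem}[Missing data with a known propensity score]
Let $(Z_i,D_i)$, $1\le i\le N$, be independent copies of $(Z,D)$, where $Z$ is observed if $D=1$ and missing if $D=0$. The propensity score $\pi=\pi(Z)=\pr(D=1\mid Z)$ is a known positive function. Estimate $\theta_0=\e(Y)$, where $Y=g(Z)$.
\end{problem}

The difficulty depends on the overlap, that is, on how often $\pi$ is close to zero. Weak overlap can rule out regular root-$N$ estimation \citep{KT}, and it can give IPW a stable limit with infinite variance \citep{MW}. One response is to trim or clip the small probabilities. This either changes the target \citep{CHIM} or calls for a threshold and an outcome regression to control the bias \citep{MW,Dorn}.

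A second response is to keep every observation and normalize the weights. The stabilized IPW (SIPW) estimator divides them by their sum \citep{Hajek}. Regression on the weights is more efficient \citep{Hest,KU,JG}. Empirical likelihood \citep{Owen} gives the same gain with positive weights. It was used for off-policy evaluation by \citet{KLM}, and \citet{LF} derived their empirical likelihood weighting (ELW) estimator from a biased-sample likelihood. The main result of Liu and Fan, their Theorem 1, assumes that $\pi$ is non-degenerate and that
\begin{equation}\label{old}
B_{11}=\e(1/\pi)<\infty,\qquad B_{gg}=\e(Y^2/\pi)<\infty .
\end{equation}
It concludes that ELW is root-$N$ normal, with variance no larger than those of IPW and SIPW.

We know of no limit theorem for ELW with $B_{11}=\infty$. The standard theory of \citet{QL} needs a constraint with finite variance, which here means $B_{11}<\infty$. The limit theorem of \citet{KU} and the bias bound of \citet{KLM} assume bounded weights. \citet{Peng} and \citet[Section 6.1]{HMV} treat non-standard empirical likelihood problems, but their concern is the likelihood ratio. Yet $B_{11}=\infty$ even for uniform $\pi$, and the largest gains in the missing data simulations of \citet{LF} occur where $B_{11}=\infty$.

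In this paper, we study ELW without \eqref{old} and obtain three results.
\begin{enumerate}
\item We replace $B_{11}<\infty$ by a tail condition that allows every polynomial tail. Under it, ELW is never slower than IPW, with any location shift, or than SIPW. Only $\e|Y|<\infty$ is needed. We also give the exact moment condition for root-$N$ normality. The tail condition cannot be weakened, for ELW or for any other estimator (Theorem \ref{t1}).
\item We find the limit law and the asymptotic mean square error of ELW in the infinite-variance setting of \citet{MW}. For tail indices below two, the gain over SIPW is a power of $N$ (Theorem \ref{t2}).
\item For every distribution of $\pi$, we find the optimal rate over the outcomes for which some shifted IPW estimator has finite variance. ELW need not attain it and can even diverge. A modified ELW estimator always attains it (Theorem \ref{t3}).
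\end{enumerate}

Section \ref{s2} contains the first two results and Section \ref{s3} the third. Section \ref{s4} gives examples, and Section \ref{s5} discusses what remains open. The proofs are in the supplementary material at the end of the paper.

\section{Empirical likelihood weighting}\label{s2}

Throughout, $Y$ is real-valued, $\e|Y|<\infty$ and $\alpha_0=\e(\pi)<1$. We call the distribution of $\pi$ the \emph{design}, and the conditional distribution of $Y$ given $\pi$ the \emph{outcome}. Note that $D$ and $Y$ are independent given $\pi$. Put
\[
n=\sum_{i=1}^N D_i,\qquad W_i=D_i/\pi_i,\qquad V_i=W_i-1,\qquad U_i=W_iY_i .
\]
A bar denotes an average over all $N$ units. Inside the Euclidean norm $\|\cdot\|$ or inner product $\langle\cdot,\cdot\rangle$, a symbol without its subscript denotes the vector of sample values.

Applying IPW to $Y-c$ and adding back $c$ gives the \emph{shifted IPW estimator}
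\[
\hat\theta(c)=c+\frac1N\sum_{i=1}^NW_i(Y_i-c)=\theta_0+\bar\xi(c),\qquad \xi_i(c)=U_i-cV_i-\theta_0 .
\]
The usual IPW estimator is $\hat\theta(0)$. The estimator $\sipw=\bar U/\bar W$ satisfies
\begin{equation}\label{sipw}
\bar W(\sipw-\theta_0)=\hat\theta(\theta_0)-\theta_0 ,
\end{equation}
so it has the same rate and limit law as $\hat\theta(\theta_0)$. Define
\[
\Sigma=\inf_c\var\{\xi(c)\}\in[0,\infty].
\]
Then $\Sigma<\infty$ if and only if $\e\{(Y-c)^2/\pi\}<\infty$ for some $c$, and in that case the infimum is attained at a unique $c_0$. If $B_{11}<\infty$, then $c_0=\e(UV)/\e(V^2)$. If $B_{11}=\infty$, then $c_0$ is the only shift with finite variance.

\subsection{ELW estimator}

The event $\mathcal E=\{\min V_i<0<\max V_i\}$ fails with geometrically small probability. On $\mathcal E$, the function
\[
\Phi(t)=\sum_{i=1}^N\frac{V_i}{1+tV_i},\qquad -1/\max V_i<t<1,
\]
decreases strictly from $\infty$ to $-\infty$. Its root $\hat t$ has the sign of $\bar W-1$. Let
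\begin{equation}\label{weights}
p_i(t)=\frac{W_i}{N(1+tV_i)}=\frac{D_i}{N\{\pi_i+t(1-\pi_i)\}},\qquad \hat p_i=p_i(\hat t).
\end{equation}
Since $\sum p_i(t)-1=(1-t)\Phi(t)/N$, these weights sum to one only at $t=\hat t$. The ELW estimator is $\elw=\sum\hat p_iY_i$. Off $\mathcal E$ we use the mean of the observed responses, or zero if there are none.

\begin{remark}
\citet{LF} write the weights as $D_i(1-\hat\alpha)/[N\{n/N+(1-n/N)\pi_i-\hat\alpha\}]$, where $\hat\alpha$ estimates $\alpha_0$. This is $p_i(t)$ at $t=(n/N-\hat\alpha)/(1-\hat\alpha)$. Their weights are non-negative and sum to one, so they coincide with \eqref{weights}.
\end{remark}

With $b_i=\hat tV_i/(1+\hat tV_i)$, we have
\begin{equation}\label{form}
\hat p_i=W_i(1-b_i)/N,\qquad \sum\hat p_i=1,\qquad \sum b_i=0 .
\end{equation}
Consequently, for all constants $c$ and $\mu$,
\begin{equation}\label{identity}
\elw-\hat\theta(c)=-\frac1N\sum_{i=1}^Nb_i\{\xi_i(c)-\mu\}.
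\end{equation}

\subsection{Finite- and large-sample properties}

The vector $b$ does not involve the responses. Its length controls the distance from ELW to every shifted IPW estimator.

\begin{prop}\label{p1}
For every design, outcome, $N$, real $c$ and positive $x$ and $K$,
\[
\pr\{\mathcal E,\ \|b\|\le K,\ |\elw-\theta_0|>(1+8K)x\}\le33\,\pr\{|\hat\theta(c)-\theta_0|>x\}.
\]
The same bound holds for any weighting estimator, with $\mathcal E$ replaced by an event on which its weights have the form \eqref{form}.
\end{prop}

To say when $\|b\|$ stays bounded, define
\[
F(u)=\pr(\pi<u),\qquad B(u)=\e\{\pi^{-1}I(\pi\ge u)\},\qquad \rho(u)=\frac{F(u)}{uB(u)} .
\]

\begin{condition}\label{c1}
$\limsup_{u\downarrow0}\rho(u)<\infty$.
\end{condition}

If $B_{11}<\infty$, then $F(u)/u\to0$, so $\rho(u)\to0$. Condition \ref{c1} also holds if $F(Ku)\ge2F(u)$ for some $K>1$ and all small $u$, because $uB(u)\ge\{F(Ku)-F(u)\}/K$. It thus covers the regularly varying tails of \citet{MW} and the two-sided polynomial bounds of \citet{Dorn}, whatever the exponent. With $x=1/u$ we have $\rho(u)=x\e\{WI(W>x)\}/\e\{W^2I(W\le x)\}$. Ratios of this kind are familiar from work on the tightness of Student's statistic and on the centred Feller class \citep{GGM,Griffin,KM}.

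In all lower bounds, an \emph{estimator} may use the design and all of $(\pi_i,D_i,D_iY_i)$, $1\le i\le N$.

\begin{theorem}\label{t1}
If Condition \ref{c1} holds, then (a) and (b) hold for every outcome.
\begin{enumerate}
\item[(a)] $\sqrt N(\elw-\theta_0)=O_p(1)$ if and only if $\Sigma<\infty$. In that case,
\begin{equation}\label{clt}
\sqrt N(\elw-\theta_0)=N^{-1/2}\sum_{i=1}^N\xi_i(c_0)+o_p(1)\dto N(0,\Sigma).
\end{equation}
\item[(b)] Let $c_N$ and $r_N>0$ be any constants. If $\hat\theta(c_N)-\theta_0=O_p(r_N)$ or $\sipw-\theta_0=O_p(r_N)$, then $\elw-\theta_0=O_p(r_N)$.
\end{enumerate}
If Condition \ref{c1} fails, then both statements fail for some outcome. More strongly:
\begin{enumerate}
\item[(c)] Every estimator fails to be root-$N$ consistent at some fixed bounded outcome with $\Sigma<\infty$. For a shift-equivariant estimator, the outcome can be chosen with $B_{gg}<\infty$, so that IPW is root-$N$ normal.
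\end{enumerate}
\end{theorem}

Under \eqref{old}, $\Sigma$ is the variance found by \citet{LF}. It never exceeds $\var\{\xi(0)\}$ or $\var\{\xi(\theta_0)\}$, the asymptotic variances of IPW and SIPW. Their limit theorem and variance comparison are therefore a special case of (a). For vector-valued $g$, apply the expansion \eqref{clt} to each coordinate.

\subsection{Limit law under infinite variance}

If $B_{11}=\infty$ and the response remains noisy as $\pi\to0$, then $\Sigma=\infty$. We treat this case under the assumptions used for IPW by \citet{MW}, with a non-degenerate limiting response.

\begin{condition}\label{c2}
(a) $B_{11}=\infty$, and for some $\gamma\in(1,2]$ and all $x>0$, $F(xu)/F(u)\to x^{\gamma-1}$ as $u\downarrow0$. (b) $\sup_u\e(|Y|^{2+\eta}\mid\pi=u)<\infty$ for some $\eta>0$. As $u\downarrow0$, the law of $Y$ given $\pi=u$ converges weakly to a law $Q$ with variance $v_0>0$.
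\end{condition}

Let $A(u)=\e\{1/\max(\pi,u)\}$. On $(0,1]$, the function $u^2A(u)$ increases continuously from $0$ to $1$. Define $u_N$ and $a_N$ by
\[
Nu_N^2A(u_N)=1,\qquad a_N=1/(Nu_N)=\{A(u_N)/N\}^{1/2}.
\]
Under Condition \ref{c2}, $a_N=N^{-(\gamma-1)/\gamma+o(1)}$.

For $\gamma<2$, let $x_1<x_2<\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $(2-\gamma)(\gamma-1)x^{\gamma-1}$. Define $\tau>-x_1$ by
\begin{equation}\label{tau}
\sum_{j\ge1}\frac{\tau}{x_j(x_j+\tau)}=S,\qquad S=\lim_{K\to\infty}\Big\{\sum_{x_j<K}\frac1{x_j}-(2-\gamma)K^{\gamma-1}\Big\}.
\end{equation}
The limit $S$ exists by martingale convergence. Almost surely $\sum x_j^{-2}<\infty=\sum x_j^{-1}$, so the first series increases continuously from $-\infty$ to $\infty$ in $\tau$. Hence $\tau$ is well defined.

\begin{theorem}\label{t2}
Under Condition \ref{c2}, there is a centred variable $L$ such that
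\[
(\elw-\theta_0)/a_N\dto L,\qquad \e(\elw-\theta_0)^2/a_N^2\to\e(L^2)\in(0,\infty).
\]
\begin{enumerate}
\item[(a)] If $\gamma=2$, then $L\sim N(0,v_0)$.
\item[(b)] If $\gamma<2$, then $L=\sum_{j\ge1}\varepsilon_j/(x_j+\tau)$. Here the $\varepsilon_j$ are independent draws from $Q$, centred at their mean and independent of $(x_j)$.
\item[(c)] Every $\hat\theta(c)$ has infinite mean square error for every $N$, and
\[
\frac{\e(\elw-\theta_0)^2}{\e(\sipw-\theta_0)^2}\le
\begin{cases}
N^{-(2-\gamma)(\gamma-1)/\gamma+o(1)},&\gamma<2,\\
\{1+o(1)\}A(u_N)/A(1/N)\le1+o(1),&\gamma=2.
\end{cases}
\]
\end{enumerate}
\end{theorem}

For $\gamma<2$, the stable limit of IPW is a series in the weights $1/x_j$ \citep{LWZ}. Its variance is infinite because $x_1$ can be very small. ELW replaces $x_j$ by $x_j+\tau$, and a very small $x_1$ forces $\tau$ to be positive. The limit $L$ is centred although no bias correction is made.

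\section{Extension to arbitrary overlap}\label{s3}

When Condition \ref{c1} fails, ELW can lose more than the root-$N$ rate.

\begin{prop}\label{p2}
There are a design and an outcome with $B_{gg}=1$ such that $\elw\to\infty$ in probability along a subsequence of sample sizes.
\end{prop}

\subsection{Modified ELW estimator}

The failure occurs when $\bar W<1$, because ELW may then give almost all of the missing weight $1-\bar W$ to a few units. Regression weights spread it more evenly. They can be negative, but only when $\bar W>1$. We therefore use each set of weights on one side of $\bar W=1$. With $s_W^2=N^{-1}\sum(W_i-\bar W)^2$, let
\begin{equation}\label{mod}
\tilde p_i=\frac{W_i}{N}\Big\{1+\frac{(1-\bar W)(W_i-\bar W)}{s_W^2}\Big\}.
\end{equation}
The \emph{modified ELW estimator} is $\melw=\sum\tilde p_iY_i$ if $0<\bar W<1$, and $\melw=\elw$ otherwise.

Its weights sum to one whenever $n\ge1$. They are non-negative because $W_i\ge1$ for every observed unit. Like the ELW weights, they require only $N$ and the observed propensity scores. The weights \eqref{mod} are classical \citep{Hest}; what we add is the rule for switching and its analysis.

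\subsection{Optimal rate}

Let $M=\min\{\pi_i:D_i=1\}$, with $M=\infty$ if $n=0$. For $0<\delta<1$ and
\begin{equation}\label{size}
N\alpha_0(1-\alpha_0)\ge4/\delta,
\end{equation}
define
\[
q_N=\sup\{u:\pr(M\ge u)\ge\delta\},\qquad \Lambda_N(\delta)=1+\frac{\sqrt NF(q_N)}{\sqrt{B(q_N)}} .
\]
We have $\pr(M\ge q_N)\ge\delta\ge\pr(M>q_N)$. Since \eqref{size} gives $\pr(n=0)<\delta$, we also have $0<q_N\le1$ and $B(q_N)>0$. The factor $\Lambda_N$ does not depend on the outcome. The next theorem shows that it is the cost of not knowing the best shift.

\begin{theorem}\label{t3}
The following statements hold for every design.
\begin{enumerate}
\item[(a)] Under \eqref{size}, for every outcome, real $c$ and $x>0$,
\[
\pr\Big\{|\melw-\theta_0|>\frac{25\Lambda_N(\delta)x}{\delta\sqrt{1-\alpha_0}}\Big\}\le33\,\pr\{|\hat\theta(c)-\theta_0|>x\}+5\delta .
\]
In particular, if $\Sigma\le1$, then with probability at least $1-6\delta$ the error is at most $150\,\delta^{-3/2}(1-\alpha_0)^{-1/2}\Lambda_N(\delta)/\sqrt N$.
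\item[(b)] Under \eqref{size}, for every estimator there is a bounded outcome with $\Sigma\le1$ at which its error is at least $\{\Lambda_N(\delta)-1\}/\sqrt N$ with probability at least $\delta/2$.
\item[(c)] For any sequence $r_N\ge N^{-1/2}$, the following are equivalent:
\begin{enumerate}
\item[(i)] some estimator has error $O_p(r_N)$ at each fixed bounded outcome with $\Sigma\le1$;
\item[(ii)] $\Lambda_N(\delta)/\sqrt N=O(r_N)$ for every $\delta$;
\item[(iii)] $\melw-\theta_0=O_p(r_N)$ uniformly over all outcomes with $\Sigma\le1$.
\end{enumerate}
\item[(d)] $\Lambda_N(\delta)=o(\sqrt N)$ for every $\delta$. Moreover, $\Lambda_N(\delta)=O(1)$ for every $\delta$ if and only if Condition \ref{c1} holds. In that case $\melw$ satisfies \eqref{clt} whenever $\Sigma<\infty$.
\end{enumerate}
\end{theorem}

Thus $\melw$ is consistent whenever $\Sigma<\infty$, and it keeps the variance of ELW under Condition \ref{c1}. By (c), no competitor has a better rate on this class, even if it knows the design and the propensity scores of the missing units.

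\section{Examples}\label{s4}

In each example $B_{11}=\infty$, so \eqref{old} fails.

\begin{example}[Uniform propensity score]
Let $\pi$ be uniform on $(0,1)$, and let $\varepsilon$ be an independent standard normal variable. If $Y=1+\pi(1+\varepsilon)$, then $\xi(c)$ has finite variance only at $c=1$, while $\theta_0=3/2$. ELW is root-$N$ normal, whereas neither IPW nor SIPW is root-$N$ consistent.

If instead $Y=1+\pi+\varepsilon$, Theorem \ref{t2} applies with $A(u)=1+\log(1/u)$. It gives $(2N/\log N)^{1/2}(\elw-\theta_0)\dto N(0,1)$. The mean square error of ELW is asymptotically at most half that of SIPW.
\end{example}

\begin{example}[The heavy-tailed simulation of Liu and Fan]
Example 1 of \citet{LF} with $\gamma=1.5$ has $F(u)=u^{1/2}$, a continuous regression function and independent centred chi-square noise. Condition \ref{c2} holds. The mean square error is of exact order $N^{-2/3}$ for ELW, at least of order $N^{-1/2}$ for SIPW by \eqref{lowsipw} below, and infinite for IPW. This is the ordering that they observed numerically.
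\end{example}

\begin{example}[Logistic score with a heavy-tailed covariate]
Let $\pi=1/(1+e^{-X})$, where $X$ has Student's distribution with $k$ degrees of freedom. With $\ell=\log(1/u)$, as $u\downarrow0$,
\[
F(u)\asymp\ell^{-k},\qquad B(u)\asymp u^{-1}\ell^{-k-1},\qquad \e\{\pi I(\pi<u)\}\asymp u\ell^{-k-1}.
\]
Hence $\rho(u)\asymp\ell$ and Condition \ref{c1} fails. At $u=q_N$ the last expectation is of order $1/N$, so $\Lambda_N(\delta)\asymp\log N$. The optimal rate over $\Sigma\le1$ is $N^{-1/2}\log N$, and $\melw$ attains it.
\end{example}

\section{Discussion}\label{s5}

The advantage of ELW over IPW extends well beyond \eqref{old}. It ends where Condition \ref{c1} fails, and there every shift-equivariant estimator is slower than IPW at some outcome. The modified weights keep this loss to the smallest possible order.

We have assumed independent observations and a known propensity score. Estimated scores and fixed-size sampling plans, which \citet{LF} also consider, are not covered. The constants in Theorem \ref{t3} have not been optimized, and the probability levels in its parts (a) and (b) differ by a constant factor. Finally, Theorem \ref{t2} supplies a limit law in the setting for which Liu and Fan recommend resampling. A proof that their intervals have correct coverage there would require a further study of the Studentized statistic.

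\section*{Supplementary material}

Asymptotic statements about $\hat t$ and $b$ are understood on $\mathcal E$.

\subsection*{Proof of Proposition \ref{p1}}

We use a standard symmetrization. Write $\xi_i=\xi_i(c)$, let $\mu$ be a median of $\xi_1$, and put $\beta=\pr(|\sum\xi_i|>Nx)$. Let $d_i=\xi_i-\xi_i'$, where $(\xi_i')$ is an independent copy of $(\xi_i)$. Given the $|d_i|$, the sum $\sum d_i$ has second moment $\|d\|^2$ and fourth moment at most $3\|d\|^4$. By the Paley--Zygmund inequality, $|\sum d_i|\ge\|d\|/2$ with conditional probability at least $3/16$. Hence
\[
\pr(\|d\|>4Nx)\le\tfrac{16}{3}\,\pr\big(|\textstyle\sum d_i|>2Nx\big)\le32\beta/3 .
\]
Given $(\xi_i)$, each event $|d_i|\ge|\xi_i-\mu|$ has probability at least $1/2$. The share of $\|\xi-\mu\|^2$ carried by such indices lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$, and then $\|d\|\ge\|\xi-\mu\|/2$. Thus $\pr(\|\xi-\mu\|>8Nx)\le32\beta$. The result follows from the Cauchy--Schwarz inequality and \eqref{identity}, which uses only \eqref{form}. \qed

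\subsection*{Three lemmas}

For $0<n<N$, let $T=\sqrt N(1-\bar W)_+/s_W$.

\begin{lemma}\label{l1}
For every design:
(a) if $0<2\kappa\le N(1-\alpha_0)$, then $\pr(\mathcal E,\bar W\ge1,\|b\|>\kappa)\le4/\kappa$;
(b) on $\mathcal E\cap\{\bar W<1\}$, $\|b\|\le(1+|\hat t|)(T+T^2)$;
(c) $\hat t=o_p(1)$.
\end{lemma}

\begin{proof}
For $0<t\le1/2$, put $\beta_i=tV_i/(1+tV_i)$ and $\psi(t)=\e\{t^2V^2/(1+tV)\}>0$. As $\e V=0$ and $1+tV\ge1/2$, we have $\e\beta_i=-\psi(t)$ and $\e\beta_i^2\le2\psi(t)$. If $\hat t\ge t$, then $\sum\beta_i=t\Phi(t)\ge0$. Chebyshev's inequality gives
\begin{equation}\label{upper}
\pr(\mathcal E,\hat t\ge t)\le2/\{N\psi(t)\}.
\end{equation}
By dominated convergence, $\psi$ is continuous with $\psi(0+)=0$. Also $\psi(1/2)\ge(1-\alpha_0)/2$, so we can choose $t$ with $N\psi(t)=\kappa$. If $0\le\hat t<t$, then $|b_i|\le|\beta_i|$ for all $i$. Markov's inequality gives $\pr(\sum\beta_i^2>\kappa^2)\le2/\kappa$, and (a) follows.

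For (b), put $s=-\hat t>0$ and $R=N(1-\bar W)$. We have $b_iV_i=-sV_i^2/(1-sV_i)\le0$ and $\sum V_i(1-b_i)=\Phi(\hat t)=0$. Therefore
\begin{equation}\label{lower}
R=\sum|b_iV_i|\ge\frac{s}{1+s}\|V\|^2 .
\end{equation}
Since $b_i=-sV_i+sb_iV_i$,
\[
\|b\|\le s\|V\|+sR\le(1+s)\big(R/\|V\|+R^2/\|V\|^2\big).
\]
Now $\|V\|^2\ge Ns_W^2$ gives $R/\|V\|\le T$, which proves (b).

For (c), use \eqref{upper} with $t$ fixed. When $\hat t<0$, use \eqref{lower} and $\|V\|^2\ge N-n$, which give $s/(1+s)\le(1-\bar W)/(1-n/N)=o_p(1)$.
\end{proof}

\begin{lemma}\label{l2}
Under \eqref{size}, with probability at least $1-3\delta$ we have $0<n<N$ and $T\le3\Lambda_N(\delta)/(\delta\sqrt{1-\alpha_0})$.
\end{lemma}

\begin{proof}
Write $q=q_N$. The average of $W_iI(\pi_i\ge q)$ has mean $1-F(q)$ and variance at most $B(q)/N$. By Chebyshev's inequality, each of
\[
1-\bar W\le F(q)+\{B(q)/(N\delta)\}^{1/2},\qquad 1-n/N\ge(1-\alpha_0)/2
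\]
fails with probability at most $\delta$.

Let $J=\sum\min(1,qW_i)^2$. Then $\e J\ge Nq^2B(q)$ and $\var(J)\le\e J$. If $\e J\ge4/\delta$, then $\pr(J<\e J/2)\le\delta$. Otherwise $J\ge1>\delta\e J/4$ on $\{M\le q\}$. In both cases, with probability at least $1-\delta$,
\[
N^{-1}\sum W_i^2\ge J/(Nq^2)\ge\delta B(q)/4 .
\]
The Cauchy--Schwarz inequality gives $s_W^2\ge(1-n/N)N^{-1}\sum W_i^2$. On the intersection of the three events, $0<n<N$ and $s_W^2\ge\delta(1-\alpha_0)B(q)/8$. The bound on $T$ follows.
\end{proof}

\begin{lemma}\label{l3}
For every design and $\delta$, $F(q_N)\to0$ and $\liminf B(q_N)\ge1$. Condition \ref{c1} holds if and only if $\Lambda_N(\delta)=O(1)$ for every $\delta$.
\end{lemma}

\begin{proof}
Let $H(u)=\e\{\pi I(\pi<u)\}$. Then $\pr(M\ge u)=\{1-H(u)\}^N$, so $NH(q_N)\le\log(1/\delta)$. For any $v>0$ we have $F(u)\le F(v)+H(u)/v$. Hence $F(q_N)\to0$, and $B\ge1-F$ gives the second claim.

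Assume Condition \ref{c1} and let $u_*$ be a median of $\pi$. Then $\rho\le C$ on $(0,u_*]$ for some $C$. Also $q_N\le u_*$ for large $N$, since $\pr(M>u_*)\to0$. For $0<v\le u\le u_*$, we have $F(v)\le CvB(v)$ and $B(v)\le B(u)+H(u)/v^2$. Thus
\[
F(u)\le CvB(u)+(C+1)H(u)/v .
\]
This also holds for $v>u$, because $F(u)\le CuB(u)$. Minimizing over $v>0$ gives $F(u)^2\le4C(C+1)B(u)H(u)$. At $u=q_N$, this bounds $\Lambda_N(\delta)$.

Conversely, suppose that $v_k\to0$ and $\rho(v_k)\to\infty$. Put $N_k=\lfloor1/\{2v_kF(v_k)\}\rfloor$. At this sample size $\pr(M<v_k)\le N_kH(v_k)\le1/2$, so $q_{N_k}\ge v_k$ for $\delta=1/2$. As $F^2/B$ is non-decreasing,
\[
\{\Lambda_{N_k}(1/2)-1\}^2\ge N_kF(v_k)^2/B(v_k)\sim\rho(v_k)/2\to\infty .\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{t1}(a) and (b)}

Under Condition \ref{c1}, the lemmas give $T=O_p(1)$ and $\|b\|=O_p(1)$. Part (b) follows from Proposition \ref{p1}, \eqref{sipw} and $\bar W\to1$.

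Put $V_i'=V_i/(1+\hat tV_i)=V_i(1-b_i)$ and $e=V'/\|V'\|$, so that $b=\hat tV'$. By Lemma \ref{l1}(c), for each fixed $K$,
\begin{equation}\label{bulk}
\max_{i:W_i\le K}|V_i'-V_i|=o_p(1).
\end{equation}
Hence $\|V'\|^2/N\ge\e\{V^2I(W\le K)\}-o_p(1)$. In particular,
\begin{equation}\label{rate}
1/\|V'\|=O_p(N^{-1/2}),\qquad |\hat t|=\|b\|/\|V'\|=O_p(N^{-1/2}).
\end{equation}

\emph{Sufficiency in (a).} Let $\Sigma<\infty$ and $\xi=\xi(c_0)$. By \eqref{identity}, it is enough to prove
\begin{equation}\label{orth}
\langle e,\xi\rangle=o_p(\sqrt N).
\end{equation}
If $B_{11}<\infty$, then $\|V'-V\|\le\|b\|\max|V_i|=o_p(\sqrt N)$ and $\e(V\xi)=0$. So $\langle V',\xi\rangle=o_p(N)$, and \eqref{orth} holds. If $B_{11}=\infty$, then \eqref{bulk} gives $\|V'\|^2/N\to\infty$ in probability and $\sum e_i^2I(W_i\le K)=o_p(1)$. Applying the Cauchy--Schwarz inequality separately to the units with $W_i\le K$ and with $W_i>K$, we get
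\[
N^{-1/2}|\langle e,\xi\rangle|\le[\e\{\xi^2I(W>K)\}]^{1/2}+o_p(1).
\]
Letting $K\to\infty$ proves \eqref{orth}.

\emph{Necessity in (a).} We perturb the distribution locally, in the spirit of \citet{vdV}. Regularity of the estimator is not assumed, so we compute its response to the perturbation through a coupling.

Choose $C_0$ with $\pr(\sqrt N|\elw-\theta_0|>C_0)\le0.01$ for all $N$. The estimator is a function of the pairs $O_i=(W_i,U_i)$, whose common law we call $P$. Let $\mathcal K=\{W\le K,|U|\le K\}$. Let $h=h^+-h^-$ be a bounded function of $O$ that vanishes off $\mathcal K$ and satisfies $\e h=\e(hV)=0$ and $\e h^2=1$.

For large $N$, and independently for each $i$, replace $O_i$ with probability $h^-(O_i)/\sqrt N$ by a new draw from $h^+dP/\e h^+$. Mark the resulting sample with a star. Its members are independent with law $(1+h/\sqrt N)dP$. Their joint likelihood ratio has second moment $(1+1/N)^N\le\exp(1)$. By the Cauchy--Schwarz inequality,
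\begin{equation}\label{close}
\pr(\sqrt N|\elw^*-\elw|>2C_0)\le0.01+0.1\exp(1/2)<1/4 .
\end{equation}
There are $O_p(\sqrt N)$ replacements, all within $\mathcal K$. Computing means and variances gives
\[
d:=\sum(V_i^*-V_i)=O_p(N^{1/4}),\qquad d_U:=\sum(U_i^*-U_i)=\sqrt N\e(hU)+O_p(N^{1/4}).
\]

Let $\Psi(t)=\sum U_i/(1+tV_i)$ and $U_i'=U_i(1-b_i)$. Since $\e|U|<\infty$, we have $\|U\|^2\le\max|U_i|\sum|U_i|=o_p(N^2)$, and so $\|U'\|=o_p(N)$. For $|z|\le1/2$, put $t_z=\hat t+z/\|V'\|$. Then $1+t_zV_i=(1+\hat tV_i)(1+ze_i)>0$. By \eqref{rate}, $t_z=O_p(N^{-1/2})$ uniformly in $z$. The replacements therefore change $\Phi(t_z)$ by $d+O_p(1)$ and $\Psi(t_z)$ by $d_U+O_p(1)$. Using $\sum e_i=0$, we obtain, uniformly in $z$,
\begin{align*}
\Phi^*(t_z)&=-z\|V'\|\sum\frac{e_i^2}{1+ze_i}+d+O_p(1),\\
\Psi^*(t_z)&=N\elw-z\langle e,U'\rangle+z^2\sum\frac{U_i'e_i^2}{1+ze_i}+d_U+O_p(1).
\end{align*}
The sum in the first line is at least $2/3$ and equals $1+O(|z|)$. With probability tending to one, the root of $\Phi^*$ is thus $t_{z^*}$, where $z^*=O_p(N^{-1/4})$ and $z^*=d/\|V'\|+O_p(N^{-1/2})$. The sum in the second line is at most $2\|U'\|$ in absolute value. Since $\Psi^*(t_{z^*})=N\elw^*$,
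\begin{equation}\label{response}
N(\elw^*-\elw)=\sqrt N\e(hU)-d\,\langle e,U'\rangle/\|V'\|+o_p(\sqrt N).
\end{equation}

The coefficient of $d$ depends only on the original sample. Given that sample, $d$ is a sum of independent bounded variables. Let $V^\dagger$ be the value of $V$ in a new draw. The conditional mean of $d$ is $N^{-1/2}\sum h^-(O_i)(\e V^\dagger-V_i)$, which is $O_p(1)$ because the summands have mean $\e(hV)=0$. Its conditional variance is $\sqrt N\{\omega+o_p(1)\}$, where $\omega=\e\{h^-(O)(V^\dagger-V)^2\}$. If $\omega=0$, then $d=0$. Otherwise Lyapunov's theorem shows that each sign of $d$ has conditional probability $1/2+o_p(1)$. In both cases \eqref{response} yields
\[
\liminf\pr\{\sqrt N(\elw^*-\elw)\ge\e(hU)-1\}\ge1/2 .
\]
Comparison with \eqref{close} gives $\e(hU)\le2C_0+1$.

Let $(\mu_K,c_K)$ minimize $\e\{(U-cV-\mu)^2I_{\mathcal K}\}$. If the minimum is positive, take $h$ proportional to $(U-c_KV-\mu_K)I_{\mathcal K}$. Then $\e(hU)$ is the square root of the minimum, which is therefore at most $(2C_0+1)^2$ for every $K$. The sets $\mathcal K$ increase with $K$, and $V$ is non-degenerate on one of them. Hence $(\mu_K,c_K)$ stays bounded as $K\to\infty$. Fatou's lemma along a convergent subsequence gives $\Sigma\le(2C_0+1)^2$. \qed

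\subsection*{Proof of Theorem \ref{t2}}

We have $A(u)=B(u)+F(u)/u=1+\int_1^{1/u}F(1/x)\,dx$. By Karamata's theorem \citep[Section 1.5]{BGT}, $A$ is regularly varying at zero with index $\gamma-2$, and $F(u)/\{uA(u)\}\to2-\gamma$. So Condition \ref{c1} holds, $u_N=N^{-1/\gamma+o(1)}$, and for each $K>0$,
\begin{equation}\label{rv}
Nu_NF(Ku_N)\to(2-\gamma)K^{\gamma-1},\qquad Nu_N^2B(Ku_N)\to(\gamma-1)K^{\gamma-2}.
\end{equation}
Also $A(u_N)\to\infty$, so $u_N=o(N^{-1/2})$ and $N^{-1/2}=o(a_N)$.

Let $m(u)$ and $v(u)$ be the mean and variance of $Y$ given $\pi=u$. Both are bounded, and they converge to those of $Q$ as $u\downarrow0$. The complement of $\mathcal E$ contributes a geometrically small amount to the mean square error, and we ignore it. By shift-equivariance we may assume $m(0+)=0$. Write
\begin{equation}\label{split}
\elw-\theta_0=\sum\hat p_i\{Y_i-m(\pi_i)\}+R_N,\qquad R_N=\sum\hat p_im(\pi_i)-\theta_0 .
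\end{equation}

\emph{Step 1: the remainder and uniform integrability.} Let $p_i^\circ=p_i(u_N)$ and $\Delta=1-\sum p_i^\circ$. Since $\pi+u_N(1-\pi)\ge\max(\pi,u_N)$, we have $0\le p_i^\circ\le a_N$ and, for bounded $f$,
\begin{align*}
\Big|\e\sum p_i^\circ f(\pi_i)-\e f(\pi)\Big|&\le u_N\e\{|f(\pi)|/\max(\pi,u_N)\},\\
\sum\e\{p_i^\circ f(\pi_i)\}^2&\le N^{-1}\e\{f(\pi)^2/\max(\pi,u_N)\}.
\end{align*}
For $f=1$ the right-hand sides are $a_N$ and $a_N^2$. The variables $p_i^\circ/a_N$ are independent and lie in $[0,1]$, so $\Delta/a_N$ and $\|p^\circ\|/a_N$ have bounded fourth moments. For $f=m$ the right-hand sides are $o(a_N)$ and $o(a_N^2)$, because $m(0+)=0$ and $A(u_N)\to\infty$. Hence $\e\{\sum p_i^\circ m(\pi_i)-\theta_0\}^2=o(a_N^2)$.

Each $p_i(t)$ is non-increasing in $t$, so $\sum|\hat p_i-p_i^\circ|=|\Delta|$. For fixed $\epsilon>0$,
\[
\Big|\sum(\hat p_i-p_i^\circ)m(\pi_i)\Big|\le|\Delta|\sup_{u<\epsilon}|m(u)|+O_p(|\hat t|+u_N).
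\]
By \eqref{rate}, the left-hand side is $o_p(a_N)$. It is also at most $|\Delta|\sup|m|$, so $\e R_N^2=o(a_N^2)$.

Given all $(\pi_i,D_i)$, the first term of \eqref{split}, divided by $a_N$, is a sum of independent centred variables with variance $\Gamma_N=a_N^{-2}\sum\hat p_i^2v(\pi_i)$. Since $\|\hat p\|\le\|p^\circ\|+|\Delta|$, the sequence $\Gamma_N$ is uniformly integrable. It remains to find the weak limits of this sum and of $\Gamma_N$.

\emph{Step 2: $\gamma=2$.} Put $y_i=u_NW_i$. By \eqref{rv}, the expected number of observed units with $\pi_i<Ku_N$ tends to zero for every $K$. Thus $\max y_i=o_p(1)$. The sum of $y_i^2$ over the other units has mean $1+o(1)$ and variance at most $K^{-2}+o(1)$. Hence $\|y\|\to1$ in probability. Units with $\pi_i\ge\epsilon$ contribute at most $Nu_N^2/\epsilon^2=o(1)$ to $\|y\|^2$. Finally, $\|\hat p/a_N-y\|\le\|b\|\max y_i=o_p(1)$. So $\Gamma_N\to v_0$ and $\max\hat p_i/a_N\to0$ in probability. Lyapunov's theorem, applied conditionally, proves (a).

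\emph{Step 3: $\gamma<2$.} Let $x_{N1}\le\cdots\le x_{Nn}$ be the observed values of $\pi_i/u_N$. Put $y_{Nj}=1/x_{Nj}$ for $j\le n$ and $y_{Nj}=0$ otherwise. By \eqref{rv}, the mean measure of the points $x_{Nj}$ converges on bounded intervals to $x\,d\{(2-\gamma)x^{\gamma-1}\}$. The Poisson limit theorem shows that they converge there to $(x_j)$. Write
\[
S_N:=u_N\sum V_i=\sum_{x_{Nj}<K}y_{Nj}-Nu_NF(Ku_N)+S_{NK}.
\]
The remainder $S_{NK}$ is centred. Both $\var(S_{NK})$ and $\e\sum_{x_{Nj}\ge K}y_{Nj}^2$ are at most $Nu_N^2B(Ku_N)$. This vanishes as $N\to\infty$ and then $K\to\infty$. The truncation at $K$ can therefore be removed \citep[Theorem 3.2]{Bill}, which gives
\[
\big((y_{Nj})_j,S_N\big)\dto\big((1/x_j)_j,S\big)\quad\text{in }\ell_2\times\mathbb R .
\]
By Skorokhod's representation, we may assume that the convergence is almost sure.

Let $z_{Nj}=(y_{Nj}-u_N)_+$. This sequence is dominated by $(y_{Nj})$, so it also converges to $(1/x_j)$ in $\ell_2$. For each $s>-x_1$,
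\[
\frac{\sum_ip_i(su_N)-1}{a_N}=S_N-\sum_j\frac{sy_{Nj}z_{Nj}}{1+sz_{Nj}}\to S-\sum_j\frac{s}{x_j(x_j+s)} .
\]
Both sides decrease strictly in $s$, so $\hat t/u_N\to\tau$. The ordered values of $\hat p_i/a_N$ are $y_{Nj}/(1+z_{Nj}\hat t/u_N)$. They converge in $\ell_2$ to $w_j=1/(x_j+\tau)$.

For each fixed $j$, the $j$th smallest observed propensity score tends to zero. The conditional law of its error $Y-m(\pi)$ thus converges to that of $\varepsilon_j$. The errors are conditionally independent with bounded variances, so convergence in $\ell_2$ makes the tails of the series uniformly negligible. The weighted sum therefore converges in distribution to $\sum w_j\varepsilon_j$, and $\Gamma_N\to v_0\sum w_j^2$. This proves (b). In both cases, Step 1 gives the convergence of the mean square error to $\e(L^2)<\infty$.

\emph{Step 4: the competitors.} We have $\var\{\xi(c)\}\ge\e\{v(\pi)/\pi\}=\infty$. The mean square error of SIPW is at least its expected conditional variance. Apply Jensen's inequality to $\sum_{j\ne i}W_j$, whose mean is $N-1$. For every $K>0$ this gives
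\begin{align}
\e(\sipw-\theta_0)^2&\ge N\e\frac{W^2v(\pi)}{(W+N)^2}\ge\frac{K^2}{(K+1)^2N}\,\e\Big\{\frac{v(\pi)}{\pi}I(\pi\ge K/N)\Big\}\nonumber\\
&\sim\frac{(\gamma-1)K^{\gamma}}{(K+1)^2}\cdot\frac{v_0A(1/N)}{N}.\label{lowsipw}
\end{align}
Compare this with $a_N^2=A(u_N)/N$. For $\gamma<2$, take $K=1$ and use regular variation. For $\gamma=2$, let $K\to\infty$ and note that $u_N\ge1/N$. This proves (c). \qed

\subsection*{Proof of Proposition \ref{p2}}

We choose numbers $\omega_k$ recursively, with $\omega_1=1/2$, $d_k=8^{-k}\omega_k$ and $0<\omega_{k+1}<d_k$. A unit belongs to group $k\ge1$ with probability $2^{-k}$. Within that group, $(\pi,Y)=(d_k,4^k)$ with probability $16^{-k}d_k$, and $(\pi,Y)=(\omega_k,0)$ otherwise. Then $B_{gg}=\sum2^{-k}=1$.

Given $\omega_1,\ldots,\omega_k$, choose $N_k>N_{k-1}$ so that, with probability at least $1-1/k$, some unit of group 1 is missing, some unit with $\pi=d_k$ is observed, and $N_k^{-1}\sum W_iI(\pi_i\ge\omega_k)\le1-2^{-k}$. This is possible because $\pr(\pi\ge\omega_k)<1-2^{-k}$. These events do not depend on the later $\omega_j$. Now take $\omega_{k+1}<\min\{d_k,1/(kN_k)\}$. With probability at least $1-2/k$, the three events hold and no unit of a later group is observed.

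In that case $\hat t>-d_k/(1-d_k)$. For $\pi_i\ge\omega_k$, it follows that $\pi_i+\hat t(1-\pi_i)\ge\pi_i-d_k\ge(1-8^{-k})\pi_i$. These units have total weight at most $(1-2^{-k})/(1-8^{-k})\le1-2^{-k-1}$. The remaining weight falls on units with $Y=4^k$. As $Y\ge0$, we obtain $\elw\ge2^{k-1}$. \qed

\subsection*{Proofs of Theorem \ref{t3} and Theorem \ref{t1}(c)}

(a) The weights \eqref{mod} have the form \eqref{form}, with $b_i$ replaced by $\tilde b_i=-(1-\bar W)(W_i-\bar W)/s_W^2$, and $\|\tilde b\|=T$ when $0<\bar W<1$. If $\bar W\ge1$ and $n<N$, then $\mathcal E$ holds. Apply Lemma \ref{l2}, and Lemma \ref{l1}(a) with $\kappa=2/\delta$. With probability at least $1-5\delta$, the vector in use, $b$ or $\tilde b$, has length at most $K=3\Lambda_N(\delta)/(\delta\sqrt{1-\alpha_0})$. Proposition \ref{p1} gives the inequality. For the last assertion, take $c=c_0$ and $x=6/\sqrt{N\delta}$, and use Chebyshev's inequality.

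(b) Consider $Y=\pm B(q_N)^{-1/2}I(\pi<q_N)$. With $c=\pm B(q_N)^{-1/2}$ we have $\e\{(Y-c)^2/\pi\}=1$, so $\Sigma\le1$. The two means are $\pm\{\Lambda_N(\delta)-1\}/\sqrt N$. The two data sets coincide on $\{M\ge q_N\}$, which has probability at least $\delta$. On that event any estimate is at least $\{\Lambda_N(\delta)-1\}/\sqrt N$ away from one of the means.

(c) Part (a) shows that (ii) implies (iii), and (iii) clearly implies (i). Suppose that (ii) fails for some $\delta$. We combine the pairs in (b) into one fixed outcome, using the randomization that is standard for individual lower rates \citep[Chapter 3]{GKKW}. By Lemma \ref{l3} and $r_N\ge N^{-1/2}$, there are $N_1<N_2<\cdots$ such that, with $v_k=q_{N_k}$,
\[
B(v_k)\ge1/2,\qquad F(v_k)B(v_k)^{-1/2}\ge4^kr_{N_k}.
\]
For a sequence of signs $\zeta=(\zeta_k)$, put
\[
Y_\zeta=\sum_{k\ge1}\frac{\zeta_kI(\pi<v_k)}{2^kB(v_k)^{1/2}},\qquad c_\zeta=\sum_{k\ge1}\frac{\zeta_k}{2^kB(v_k)^{1/2}} .
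\]
Then $|Y_\zeta|\le\sqrt2$, and Minkowski's inequality gives $\e\{(Y_\zeta-c_\zeta)^2/\pi\}\le1$.

Fix an estimator. Let $\beta_k(\zeta)$ be the probability, under $Y_\zeta$, that its error at sample size $N_k$ is at least $2^kr_{N_k}$. Reversing $\zeta_k$ moves $\theta_0$ by at least $2^{k+1}r_{N_k}$, and it leaves the data unchanged on $\{M\ge v_k\}$. For independent uniform signs, we thus have $\e_\zeta\beta_k(\zeta)\ge\delta/2$. Fatou's lemma gives $\e_\zeta\limsup_k\beta_k(\zeta)\ge\delta/2$. For some fixed $\zeta$, the error is therefore not $O_p(r_N)$, and (i) fails.

(d) The statements about $\Lambda_N$ follow from Lemma \ref{l3}. Under Condition \ref{c1}, $\|\tilde b\|=T=O_p(1)$ on $\{0<\bar W<1\}$, and $\tilde b$ is a multiple of the vector with entries $V_i'=V_i-\bar V$. This vector satisfies \eqref{bulk} and $\|V'-V\|=o_p(\sqrt N)$. The proof of \eqref{orth} applies to it, so $\melw$ satisfies \eqref{clt}.

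Finally, suppose that Condition \ref{c1} fails. By Lemma \ref{l3}, (ii) fails for $r_N=N^{-1/2}$. Every estimator then fails to be root-$N$ consistent at some $Y_\zeta$. When $n\ge1$, a shift-equivariant estimator has the same error at $Y_\zeta-c_\zeta$, for which $B_{gg}\le1$. This proves Theorem \ref{t1}(c). \qed

\end{document}
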